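# Self-Excited Domain Walls in the Ising Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ising game with activity spillover in $d$-dimensional space, at inverse temperature $\beta>1$ and in the deterministic limit of many neighbours. We prove that the motion of domain walls has a sharp threshold at $b=1/\beta$, where $b$ is the rescaled decay rate of the exponential memory kernel. This value lies inside the range $b>1-m_0^2$ in which both uniform equilibria $\pm m_0$ have finite activity. For $1-m_0^2<b<1/\beta$, a round droplet of large radius $R$ with the equilibrium wall profile disappears in a time of order $R$ in every dimension. For $b>1/\beta$, as without spillover, it needs a time of order $R^2$ if $d\ge2$ and at least $e^{cR}$ if $d=1$. In the first regime the lifetime of a planar droplet of any shape is at most a multiple of its perimeter, and a flat front driven by a small bias $h>0$ has a speed that stays bounded away from zero as $h\to0$. In the second regime a front started from the equilibrium profile has speed of order $h$.

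## 1 Introduction

When agents in a coordination game interact locally, a convention spreads by moving the boundary of the region that has adopted it [1, 2]. For the Ising game with Poisson revision times and many neighbours per agent, this motion is well understood, and it is slow. Domain walls move by mean curvature, so a droplet of radius $R$ lives for a time of order $R^2$ [3, 4]. A small payoff bias $h$ drives a flat wall at a speed of order $h$ [5]. On the line two walls attract each other exponentially weakly, as in the Allen–Cahn equation [6]. In each case the speed is proportional to the driving force.

Antonov, Leonidov and Semenov [7] introduced a version of the game in which each strategy flip raises the revision rates of the neighbours, in the manner of a Hawkes process [8]. They defined it on any graph and analysed it on the complete graph, where spillover accelerates relaxation and finite-time transitions between equilibria. They later found that the exponential gain in the transition probability is absent at long times, and proposed studying other topologies [9]. On the complete graph all agents share one clock, so spillover only changes the time parametrisation. In space it can act selectively on the walls.

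In this paper we show that it then changes the scaling laws. The reason is that, in equilibrium, the probability that a revising agent flips and her susceptibility are both proportional to $1-m^2$. The operator governing the growth of activity is therefore also the one governing the stability of the equilibrium. A wall is only marginally stable, because it can be translated, and this fixes the growth rate of its activity at exactly $1/\beta-b$. For $1-m_0^2<b<1/\beta$ a resting wall excites itself, although neither uniform equilibrium does. The threshold $1/\beta$ lies strictly inside "Mode 2" of [9], $1-m_0^2<b<1$, and does not appear in the phase diagram of the complete graph.

We work in the limit of many neighbours. For large round droplets and weakly biased flat fronts, both started from the equilibrium wall profile, we prove the following.

| | No spillover, or $b>1/\beta$ | $1-m_0^2<b<1/\beta$ |
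|---|---|---|
| Droplet lifetime, $d=1$ | at least $e^{cR}$ | order $R$ |
| Droplet lifetime, $d\ge2$ | order $R^2$ | order $R$ |
| Front speed | order $h$ | order $1$ |

The acceleration extends to general initial states. The speed of order $1$ holds for every front. For $d\ge2$, every droplet contained in a ball of radius $R$ disappears within a time $CR\log R$. In the plane the lifetime is at most a multiple of the perimeter.

Walls that move without a bias are known from the nonequilibrium Ising–Bloch transition [10]. The effect here is different: the free energy still decreases along every trajectory, and an unbiased equilibrium wall stays at rest. The main difficulty in the proofs is that the revision rate has no uniform upper bound and varies in space and time. We handle this with a Lyapunov functional whose decrease is bounded below by an expression that does not contain the revision rate.

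Section 2 defines the game, derives its evolution equations and proves the basic estimates on the two sides of the threshold. Section 3 treats the relaxation of droplets (Theorems 1 and 2), and Section 4 the invasion of one equilibrium by the other (Theorem 3). Section 5 concludes.

## 2 Self-excited Ising game in space

### 2.1 Game description

Let $J\in C^2(\mathbb R^d)$ be a radial probability density, nonincreasing in $|x|$ and positive exactly on the open unit ball $B$. Agents sit at the points $x_i$ of $N^{-1}\mathbb Z^d\cap[-N,N]^d$ and play strategies $s_i=\pm1$. The edge weights are $J_{ij}=N^{-d}J(x_i-x_j)$ for $i\ne j$, and $J_{ii}=0$. Agent $i$ flips at rate $\frac12\lambda_i(1-s_i\tanh H_i)$, where

$$
H_i=\beta\sum_jJ_{ij}s_j+h,\qquad 
\lambda_i(t)=\lambda_0+\mu\sum_jJ_{ij}\sum_{t_j^k<t}e^{-b(t-t_j^k)}. \tag{1}
$$

Here $t_j^k$ are the flip times of agent $j$, and $\lambda_0,b>0$. This is the model of [7] on a weighted graph, with the coupling constant absorbed into $\beta$ and a bias $h$ added. As there, we choose the unit of time so that $\mu=2$. The *Poisson game* is the game with $\lambda_i\equiv\lambda_0$.

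Throughout, $\beta>1$ and $0\le h\le h_0$ with $h_0$ sufficiently small. The positive constants $c,C,h_0$ depend only on $d,J,\beta,b,\lambda_0$, unless stated otherwise.

Let $m_-<0<m_+$ be the extreme roots of $m=\tanh(\beta m+h)$. For $h=0$ they are $\mp m_0$, and concavity of $\tanh$ on $(0,\infty)$ gives $1-m_0^2<1/\beta$.

### 2.2 Dynamical evolution

Write

$$
H=\beta J*m+h,\quad f=\tanh H,\quad w=f-m,\quad A=1-f^2,\quad a=1-mf=A+fw .
$$

The equations for the average choice $m(x,t)$ and the intensity $\lambda(x,t)$ are

$$
\partial_tm=\lambda w,\qquad \partial_t\lambda=J*(a\lambda)-b(\lambda-\lambda_0),\qquad \lambda(\cdot,0)=\lambda_0. \tag{2}
$$

For spatially constant data and $h=0$ these are the evolution equations of [7].

We always take measurable data with $m_-\le m\le m_+$. System (2) is a locally Lipschitz differential equation in the space of bounded functions. It preserves these bounds and gives $\lambda_0\le\lambda\le\lambda_0e^{2t}$, so it has a unique global solution. Moreover $a,A\ge c$, and $H,\nabla H,\nabla^2H$ are bounded by $C$. The first equation obeys the comparison principle for given $\lambda$, and the second does so for given $a$.

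**Proposition 1.** *Let $m(\cdot,0)$ be continuous almost everywhere, and let the $s_i(0)$ be independent with means $m(x_i,0)$. As $N\to\infty$,*
$$\mathbb E|H_i(t)-H(x_i,t)|+\mathbb E|\lambda_i(t)-\lambda(x_i,t)|\to0,$$
*uniformly for bounded $x_i$ and $t$.*

*Proof.* We use the coupling method of [11, 12]. Fix a time horizon, on which the constants in this proof may depend. Let $\tilde s_i$ start from $s_i(0)$ and flip at rate $\frac12\lambda(x_i,t)(1-\tilde s_i\tanh H(x_i,t))$. Construct $s_i$ and $\tilde s_i$ by thinning the same Poisson measure.

The $\tilde s_i$ are independent, with mean $m$ and mean flip rate $a\lambda/2$. The sums (1) formed from them have variance $O(N^{-d})$, and their means are Riemann sums for $H$ and $\lambda$.

Let $u_n(t)$ be the maximum, over $|x_i|\le n$, of the expected number of times up to $t$ at which exactly one of $s_i,\tilde s_i$ flips. For $|x_i|\le n$ the quantity in the statement is at most $Cu_{n+1}(t)+o(1)$. Hence $u_n(t)\le C\int_0^tu_{n+1}+o(1)$. Gronwall's lemma bounds $\mathbb E\lambda_i$, so all $u_n$ are at most $C$. Iterating $k$ times gives $\limsup_N u_n(t)\le C(Ct)^k/k!$, which tends to zero with $k$. ∎

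The rest of the paper concerns (2), with two kinds of initial data.

- A *droplet* has $h=0$ and $m-m_{\rm ref}\in L^1(\mathbb R^d)$, where $m_{\rm ref}=-m_0$.
- A *front* has $d=1$ and $h>0$, with $m-m_{\rm ref}$ integrable and tending to zero at infinity. Here $m_{\rm ref}=m_+$ for $x<0$ and $m_{\rm ref}=m_-$ for $x\ge0$.

Flat fronts in $\mathbb R^d$ reduce to $d=1$ on replacing $J$ by its one-dimensional marginal $\bar J$.

In both cases $m(t)-m_{\rm ref}$ is a $C^1$ curve in $L^1$. Let $W(s)=\int_0^s\operatorname{artanh}u\,du-\beta s^2/2-hs$. The free energy is $F=\int\rho\,dx$, where

$$
\rho(x)=W(m(x))-W(m_{\rm ref}(x))+\frac\beta4\int J(x-y)\,(m(x)-m(y))^2dy .
$$

Its variational derivative is $\operatorname{artanh}m-\operatorname{artanh}f$, so

$$
\dot F\le-D,\qquad D=\int\lambda w^2 . \tag{3}
$$

Taylor's formula for the nonnegative function $J$ gives $|\nabla J|^2\le CJ$. For droplets, $W(s)-W(m_0)$ is comparable to $(m_0-|s|)^2$ on $[-m_0,m_0]$. The Cauchy–Schwarz inequality then gives, for droplets,

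$$
(\beta m_0-|H|)^2+|\nabla H|^2\le C\rho . \tag{4}
$$

We use the following known fact ([13]; [14], Chapter 8). The equation $\bar m=\tanh(\beta\bar J*\bar m)$ on $\mathbb R$ has a smooth, odd, strictly increasing solution, the equilibrium wall, which converges exponentially to $\pm m_0$ at $\pm\infty$.

Put $\bar A=1-\bar m^2$ and $\bar\phi=\bar J*\bar m'>0$. Differentiating the equation gives

$$
\bar m'=\beta\bar A\bar\phi,\qquad\text{and hence}\qquad \bar J*(\bar A\bar\phi)=\frac1\beta\,\bar\phi . \tag{5}
$$

On the wall $a=\bar A$. So $\bar\phi$ is a positive eigenfunction of the linear part of the intensity equation, with eigenvalue $1/\beta-b$.

The *standard droplet* of radius $R$ is $m(x,0)=\bar m(R-|x|)$. The *standard front* is the affine function of $\bar m(-x)$ with limits $m_+$ at $-\infty$ and $m_-$ at $+\infty$.

### 2.3 Self-excited walls

Let $b<1/\beta$. Fix $\gamma<1/\beta$ such that $\gamma':=2\gamma-1/\beta>b$, and note that $\gamma'<\gamma$.

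Fix $0<H_1<H_2<\beta m_0$ with $\cosh^2H_1=\beta$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-H_1,H_1]$ and to $0$ outside $(-H_2,H_2)$. Put

$$
\phi=|\nabla H|,\qquad E=(1_B*w^2)^{1/2},
$$

so that $\|E\|_2^2\le CD$. We first extend (5), as an inequality, to arbitrary configurations.

**Lemma 1.** *There is $\delta\in(0,1)$ such that $\psi=\phi+\delta\chi(H)$ satisfies $J*(A\psi)\ge\gamma\psi-CE$ everywhere, for every configuration.*

*Proof.* Since $m=f-w$, we have $\nabla H=\beta J*(A\nabla H)-\beta\nabla J*w$. Hence

$$
J*(A\phi)\ge\phi/\beta-CE. \tag{6}
$$

This proves the claim where $|H|\ge H_2$. Suppose that $|H(x)|<H_2$. Let $\eta>0$ be small and $h_0\le\eta$. There are three cases.

*Case 1: $E(x)<\eta$ and $J*\phi(x)<\eta$.* The function $\phi$ has a uniform Lipschitz constant and $J>0$ on $B$. So $\phi=o(1)$ on $x+B$ as $\eta\to0$, uniformly in the configuration. Consequently $H=H(x)+o(1)$ on this ball, and $H(x)=\beta\tanh H(x)+o(1)$.

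The only root of $H=\beta\tanh H$ in $[-H_2,H_2]$ is zero. Thus $H=o(1)$ on the ball, and $J*(A\chi(H))(x)=1-o(1)$. Fix $\eta$ so that this exceeds $\gamma$. Multiplying by $\delta$ and adding (6) gives the claim.

*Case 2: $J*\phi(x)\ge\eta$.* Then $J*(A\phi)(x)\ge c\eta$. A convex combination of this bound and (6) gives
$$J*(A\phi)\ge\gamma\phi-CE+(1-\gamma\beta)c\eta .$$
It suffices to take $\delta\le(1-\gamma\beta)c\eta$.

*Case 3: $E(x)\ge\eta$.* Since $\psi$ is bounded, the right side of the claim is negative for large $C$. ∎

Define

$$
G_k=\int\frac{A\psi^k}{\lambda}\quad(k=2,3),\qquad G=G_2+MG_3,\qquad M=\frac{2}{\delta(\gamma-\gamma')} .
$$

The following estimate is the main tool of the paper.

**Proposition 2.** *Let $b<1/\beta$. For every droplet and every front, and almost every $t$,*

$$
\dot G\le-cG+CD. \tag{7}
$$

*Consequently there is a constant $c_1>0$ such that $\mathcal L=F+c_1G$ satisfies*

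$$
\dot{\mathcal L}\le-c\,\big(P+\|w\|_2^2\big),\qquad P=\int|w|\,|\nabla H| . \tag{8}
$$

One can read $G$ as the friction of the walls and $P$ as the total force on them. For a wall moving at speed $u$, the dissipation $D$ is of order $u^2G$. So (7) says that the friction decays exponentially until the speed is of order one.

*Proof.* The $G_k$ are finite and locally Lipschitz in time. Put

$$
Q_k=\int\frac{A\psi^k\,J*(A\lambda)}{\lambda^2},\qquad Q=Q_2+MQ_3 .
$$

*Step 1: the time derivative.* Let $S=(J*(A\lambda))^{1/2}\,(1_B*(\lambda w^2))^{1/2}$. Since $J+|\nabla J|\le C\sqrt J$, the Cauchy–Schwarz inequality gives

$$
|\partial_tH|+|\partial_t\nabla H|+|J*(fw\lambda)|\le CS .
$$

Therefore $|\partial_t(A\psi^k)|\le C\psi S$. Using $a=A+fw$ in (2), we also get

$$
\partial_t\frac1\lambda\le-\frac{J*(A\lambda)}{\lambda^2}+\frac b\lambda+\frac{CS}{\lambda^2}.
$$

As $\psi\le C$ and $\lambda\ge\lambda_0$, the error terms in $\dot G$ are at most $C\int\psi S/\lambda\le C\sqrt{Q_2D}$. Thus

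$$
\dot G\le-Q+bG+C\sqrt{QD}. \tag{9}
$$

*Step 2: a lower bound for $Q$.* Write arguments as subscripts. Expanding a square shows that

$$
\frac{\psi_x^2\lambda_y}{\lambda_x^2}\ge\frac{2\psi_x\psi_y}{\lambda_x}-\frac{\psi_y^2}{\lambda_y}. \tag{10}
$$

Multiply (10) by $J(x-y)A_xA_y\psi_x$ and integrate in $x$ and $y$. By symmetry, the subtracted integral on the right is half of the first one. Lemma 1 and the bound $\int\psi E/\lambda\le C\sqrt{G_2D}$ give

$$
Q_3\ge\int\frac{A\psi^2}\lambda\,J*(A\psi)\ge\gamma G_3-C\sqrt{G_2D}.
$$

Next multiply (10) by $J(x-y)A_xA_y$, and integrate over all $y$ and over those $x$ with $A_x\le1/\beta$. At the remaining points $|H|<H_1$, so $\psi\ge\delta$. Hence

$$
Q_2\ge2\int_{\{A\le1/\beta\}}\frac{A\psi}\lambda\,J*(A\psi)-\frac1\beta G_2
\ge\gamma'G_2-\frac2\delta G_3-C\sqrt{G_2D}.
$$

By the choice of $M$, the two bounds combine to $Q\ge\gamma'G-C\sqrt{GD}$.

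*Step 3: conclusion.* For small $\eta>0$, Young's inequality and (9) give

$$
\dot G\le-(1-\eta)Q+bG+C_\eta D\le-\big[(1-\eta)(\gamma'-\eta)-b\big]G+C_\eta' D .
$$

Since $\gamma'>b$, this proves (7). With (3) and $c_1$ small we obtain $\dot{\mathcal L}\le-c(D+G)$. Finally, $D\ge\lambda_0\|w\|_2^2$ and $\lambda w^2+\phi^2/\lambda\ge2|w|\phi$. ∎

### 2.4 Upper bounds on the speed of walls

When the uniform equilibria have finite activity, they can only be invaded at a bounded speed.

**Lemma 2.** *Let $b>1-m_0^2$ and $m_*\in\{m_-,m_+\}$. There are constants $\eta\in(0,m_0/4)$ and $V_0$ with the following property. If $|m(x,0)-m_*|\le\eta$ for $|x-x_0|\le L$, then $|m(x_0,t)-m_*|\le2\eta$ for $t\le(L-C)/V_0$.*

*Proof.* Let $g=(2/\eta)e^{|x-x_0|-L+V_0t}$, so that $J*g\le3g$. We show that

$$
|m-m_*|\le\eta(1+g),\qquad\lambda\le\Lambda(1+g) \tag{11}
$$

for a constant $\Lambda\ge\lambda_0$. Both bounds hold initially. While they hold, for small $\eta$ and some $\theta<1$,

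$$
|f-m_*|\le\theta\eta+C\eta g,\qquad J*(a\lambda)\le\Lambda(1-m_*^2+C\eta+Cg).
$$

Choose $\eta$ and then $\Lambda$ so that $\Lambda(1-m_*^2+C\eta-b)+b\lambda_0\le-1$.

At a point of equality in the second bound of (11), $\partial_t\lambda\le-1+C\Lambda g$. At a point of equality in the first, $g\le2/\eta$, so $\lambda\le\Lambda(1+2/\eta)$ and
$$\partial_t|m-m_*|\le-\lambda_0(1-\theta)\eta+C_{\eta,\Lambda}\,g .$$

For large $V_0$, these derivatives are smaller than those of the right sides of (11) by a uniform positive amount. The solution is continuous in time in the supremum norm, so neither bound can be crossed. The claim follows by taking $g\le1$. ∎

For $b>1/\beta$ we need a stronger bound. It rests on the stability of the wall under arbitrary bounded revision rates. In the rest of this subsection, $\|\cdot\|$ is the supremum norm.

**Lemma 3.** *Fix $\Lambda\ge\lambda_0$. For every sufficiently large integer $\tau$ there is $C_{\Lambda,\tau}$ with the following property. If $\lambda(s,t)\in[\lambda_0,\Lambda]$ and $z$ is a bounded solution of $\partial_tz=\lambda(\beta\bar A\,\bar J*z-z)$ on $\mathbb R\times[0,\tau]$, then*
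$$\|z(\tau)-\alpha\bar m'\|\le\tfrac14\|z(0)\|\quad\text{for some }|\alpha|\le C_{\Lambda,\tau}\|z(0)\|.$$

*Proof.* As in the case of constant rates [13, 14], put $y=z/\bar m'$. Then $\partial_ty=\lambda(\mathcal Py-y)$, where $\mathcal Py=\beta\bar A\,\bar J*(\bar m'y)/\bar m'$. By (5), $\mathcal P$ is a Markov kernel.

The function $V=1/\bar m'$ is bounded below by a positive constant and tends to infinity at $\pm\infty$. It satisfies $\mathcal PV=\beta\bar AV$. Since $\beta\bar A\to\beta(1-m_0^2)<1$, we have $\lambda(\mathcal PV-V)\le-cV+C_\Lambda$.

The propagator $\Pi$ over any unit time interval is therefore a Markov kernel with

$$
\Pi V\le e^{-c}V+C_\Lambda,\qquad \Pi\ge e^{-\Lambda}\frac{\lambda_0^n}{n!}\mathcal P^n\quad\text{for all }n .
$$

By the second inequality, $\Pi(s,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $[0,1]$, for all $s$ in any given sublevel set of $V$.

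We apply Harris' theorem in the form of [15, Lemma 2.1 and Theorem 3.1]. It states that a kernel satisfying this drift inequality and this minorisation strictly contracts the seminorm $\inf_\alpha\|(y-\alpha)/(1+\kappa V)\|$. Both $\kappa>0$ and the contraction factor depend only on the constants in these two conditions.

So all the unit-time propagators contract the same seminorm, which is equivalent to $\inf_\alpha\|z-\alpha\bar m'\|$. Composing $\tau$ of them gives the first bound. The bound on $\alpha$ follows from $\|z(\tau)\|\le e^{\beta\Lambda\tau}\|z(0)\|$. ∎

We treat the standard data together. Write $U_r(x)=\bar m(s)$, with the following notation.

- For the standard droplet, $s=r-|x|$ and $r(0)=R$. We put $\varepsilon=1/R$ if $d\ge2$, and $\varepsilon=e^{-cR}$ with $c$ small if $d=1$.
- For the standard front, $s=r-x$, $r(0)=0$ and $\varepsilon=h$.

**Proposition 3.** *Let $b>1/\beta$, or consider the Poisson game. For small $\varepsilon$ there is a Lipschitz function $r(t)$ such that*

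$$
\|m(t)-U_{r(t)}\|\le C\varepsilon,\qquad|\dot r|\le C\varepsilon . \tag{12}
$$

*This holds for $t\le cR/\varepsilon$ for the standard droplet, and for all $t$ for the standard front.*

*Proof. Step 1: bounded intensity implies (12).* Suppose that $\lambda\le\Lambda$ on an interval $[0,t_*]$. In this step the constants may depend on $\Lambda$, and $o(1)$ refers to $\varepsilon\to0$. For droplets we consider only $r\ge R/2$.

First, $\tanh(\beta J*U_r+h)=U_r+O(\varepsilon)$. For the front this is immediate. For the droplet at $|x|\ge R/8$, use $|x-y|=|x|-y\cdot x/|x|+O(1/R)$ for $y\in B$, with no error when $d=1$. At $|x|\le R/8$, use the exponential convergence of $\bar m$.

Fix a large integer $\tau$. We define $r_n$ recursively from $r_0=r(0)$, and put $\zeta_n=\|m(n\tau)-U_{r_n}\|$. On $[n\tau,(n+1)\tau]$ the difference $z=m-U_{r_n}$ satisfies $\|z\|\le C(\zeta_n+\varepsilon)$ and

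$$
\partial_tz=\lambda\big(\beta(1-U_{r_n}^2)\,J*z-z\big)+O(\varepsilon+\zeta_n^2).
$$

We claim that, for some $|\alpha|\le C\zeta_n$,

$$
\|z((n+1)\tau)-\alpha\bar m'(s)\|\le\big(\tfrac14+o(1)\big)\zeta_n+C(\varepsilon+\zeta_n^2). \tag{13}
$$

For the front this follows directly from Lemma 3.

For the droplet, $z$ and $\lambda$ are radial, so we regard them as functions of $s$. Extend them to $s>r_n$ by $0$ and $\lambda_0$ respectively. On $|x|\ge R/8$, a change of variables gives $J*z=\bar J*z+o(1)\|z\|$. During a time $\tau$, values at distance more than $j$ affect the solution with weight at most $C(C\tau)^j/j!$. Hence on $|x|\ge R/4$ the function $z$ differs from the solution in Lemma 3 by at most $o(1)\zeta_n+C(\varepsilon+\zeta_n^2)$. This gives (13) in that region.

On $|x|\le3R/8$ we have $\beta(1-U_{r_n}^2)\le\theta<1$. The same locality argument gives, on $|x|\le R/4$,

$$
|z((n+1)\tau)|\le\big(e^{-\lambda_0(1-\theta)\tau}+o(1)\big)\zeta_n+C(\varepsilon+\zeta_n^2).
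$$

There $\bar m'(s)=o(1)$. So (13) holds if $\tau$ was chosen large enough.

Set $r_{n+1}=r_n+\alpha$. Then $\zeta_{n+1}\le\zeta_n/3+C(\varepsilon+\zeta_n^2)$ and $\zeta_0\le C\varepsilon$. By induction, $\zeta_n$ and $|r_{n+1}-r_n|$ are at most $C\varepsilon$. Interpolate $r$ linearly, keeping it constant on a last incomplete interval. This gives (12). For the droplet, the condition $r\ge R/2$ holds up to time $cR/\varepsilon$.

*Step 2: (12) implies bounded intensity.* This step is not needed for the Poisson game. Choose $\sigma>0$ with $b-2\sigma>1/\beta$. Outside a compact set $\bar J*\bar A\le1/\beta$, and on that set $\bar\phi\ge c$. By (5), for a small $\delta_1>0$ the function $\Phi=\bar\phi+\delta_1$ satisfies

$$
\bar J*(\bar A\Phi)\le(b-2\sigma)\Phi .
$$

Take $K=b\lambda_0/(\sigma\delta_1)$ and $\Lambda=2K\|\Phi\|$. As long as $\lambda\le\Lambda$, Step 1 gives $a=\bar A(s)+o(1)$ and $\dot r=o(1)$. So $\bar\lambda=K\Phi(s)$, with $r=r(t)$, satisfies $\bar\lambda\ge\lambda_0$ and

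$$
\partial_t\bar\lambda-J*(a\bar\lambda)+b(\bar\lambda-\lambda_0)\ge(2\sigma-o(1))\bar\lambda-b\lambda_0\ge0 .
$$

By comparison, $\lambda\le\bar\lambda\le\Lambda/2$. Hence the bound $\lambda\le\Lambda$ persists over the whole stated time range. ∎

## 3 Relaxation to equilibrium

Let $h=0$. The *lifetime* of a droplet is

$$
T=\sup\{t\ge0:\ H(x,t)\ge0\text{ for some }x\},\qquad\sup\emptyset=0 .
$$

After time $T$, the strategy $-1$ has a strict weighted majority in every neighbourhood.

**Theorem 1.** *Consider the standard droplet of sufficiently large radius $R$.*

*(a) If $1-m_0^2<b<1/\beta$, then $cR\le T\le CR$ in every dimension $d\ge1$.*

*(b) If $b>1/\beta$, and also in the Poisson game, $cR^2\le T\le CR^2$ for $d\ge2$, and $T\ge e^{cR}$ for $d=1$.*

**Theorem 2.** *Let $d\ge2$ and $b<1/\beta$, and consider any droplet with initial free energy $F(0)$.*

*(a) Its lifetime satisfies $T\le CF(0)$.*

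*(b) If it is radial, then $T\le CF(0)^{1/(d-1)}$.*

*(c) If $m(\cdot,0)=-m_0$ outside a ball of radius $R\ge2$, then $T\le CR\log R$.*

Suppose that $m(\cdot,0)$ equals $m_0$ on a bounded set $\Omega$ and $-m_0$ elsewhere. Then $F(0)\le C\operatorname{Per}(\Omega)$, because $\|1_\Omega(\cdot+y)-1_\Omega\|_1\le|y|\operatorname{Per}(\Omega)$. So Theorem 2(a) bounds the lifetime by a multiple of the perimeter.

In particular, let $d=2$ and $1-m_0^2<b<1/\beta$, and let $\Omega$ have finite perimeter and nonempty interior. Together with Lemma 2, this shows that the lifetime of the dilate $R\Omega$ is of order $R$.

### 3.1 Dimensions two and higher

To use (8), we bound the force $P$ from below. Let $\Gamma=\{|H|\le H_2\}$, which is a compact set. Let $\ell$ be the least positive integer such that the projection of $\Gamma$ on each coordinate axis can be covered by $\ell$ unit intervals.

**Lemma 4.** *For $d\ge2$, every droplet configuration satisfies $F\le C(\ell P+\|w\|_2^2)$.*

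*Proof.* We use a localised form of Pohozaev's dilation identity [16]. Put $v=m_0-|f|\ge0$.

*Step 1: two estimates involving $v$.* If $f$ has one sign on $x+B$, then $|f(x)-f(y)|\le v(x)+v(y)$ for $y\in x+B$. Otherwise $f$ has a zero there, and its Lipschitz bound gives $\int_{x+2B}v^2\ge c$. Since $m=f-w$, it follows that

$$
F\le C(\|v\|_2^2+\|w\|_2^2). \tag{14}
$$

Let $\Omega_n=\{x:\operatorname{dist}(x,\Gamma)>n\}$ and $\theta=\beta/\cosh^2H_2<1$. For $x\in\Omega_1$ the sign of $H$ is constant on $x+B$. The mean value theorem then gives $v(x)\le\theta\,J*(v+|w|)(x)$. Iterating,

$$
\|v\|_{L^2(\Omega_n)}\le\theta^n\|v\|_2+C\|w\|_2 . \tag{15}
$$

*Step 2: the identity.* The variational derivative of the free energy at the configuration $f$ is $H-\beta J*f=-\beta J*w$. Let $\xi$ be a bounded Lipschitz vector field. Differentiating in the direction $\xi\cdot\nabla f$ and integrating by parts gives

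$$
\beta\int(J*w)\,\xi\cdot\nabla f=\int(W(f)-W(m_0))\operatorname{div}\xi+\frac\beta4\iint K_\xi(x,y)\,(f(x)-f(y))^2, \tag{16}
$$

where

$$
K_\xi=J(x-y)\,(\operatorname{div}\xi(x)+\operatorname{div}\xi(y))+\nabla J(x-y)\cdot(\xi(x)-\xi(y)).
$$

*Step 3: the right side of (16) for $\xi(x)=x$.* The first term is at least $c\|v\|_2^2$. We show that the second is nonnegative. By Plancherel's theorem it is a quadratic form in $f+m_0$, with symbol a positive multiple of $d(1-\hat J(k))+k\cdot\nabla\hat J(k)$.

Since $\hat J\le1$, we may replace the factor $d$ by $2$. On a plane containing $k$, the function $\hat J$ is the Fourier transform of the two-dimensional marginal of $J$. That marginal is radial and nonincreasing, so it is a mixture of uniform densities on discs.

For a disc, the transform is $2\mathsf J_1(u)/u$, where $u$ is $|k|$ times the radius and $\mathsf J_\nu$ are the Bessel functions. The symbol is then $2p(u)$, with

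$$
p(u)=1+\mathsf J_0(u)-\frac{4\mathsf J_1(u)}u=\sum_{n\ge2}\frac{n-1}{n+1}\,\frac{(-u^2/4)^n}{(n!)^2}.
$$

For $u\le4$ the series alternates with decreasing terms, so $p\ge0$. For $u\ge4$, the standard bounds $\mathsf J_0>-0.41$ and $|\mathsf J_1|<0.59$ give $p\ge0$.

*Step 4: localisation.* Let $I_i$ be the projection on the $i$-th axis of the closed $(n+2)$-neighbourhood of $\Gamma$. Set $\xi_i(x)=|I_i\cap(-\infty,x_i]|$. This field is $1$-Lipschitz and satisfies $|\xi|\le C_n\ell$. Its derivative is the identity matrix on that neighbourhood.

The right side of (16) therefore differs from its value in Step 3 by at most $C\|v\|^2_{L^2(\Omega_n)}$, with $C$ independent of $n$.

On the left side, move the convolution to $\xi\cdot\nabla f$ and commute it with $\xi$. Using $\beta J*\nabla f=\nabla H+\beta\nabla J*w$, we obtain

$$
\int w\,\xi\cdot\nabla H+\frac\beta2\iint w(x)w(y)\,(\xi(x)-\xi(y))\cdot\nabla J(x-y)+O(\|w\|_2\|\nabla f\|_2).
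$$

By (4), this is at most $C_n\ell P+C\|w\|_2^2+C\|w\|_2\sqrt F$. Combining the two sides with (15),

$$
(c-C\theta^{2n})\|v\|_2^2\le C_n\ell P+C\|w\|_2^2+C\|w\|_2\sqrt F .
$$

Fix $n$ large, and apply (14) and Young's inequality. ∎

By (4) and the Lipschitz bound on $H$, the ball of radius $1/2$ around any point of $\Gamma$ carries free energy at least $c$. Since $F$ is nonincreasing, $F(t)\ge c$ for all $t<T$.

It also follows that a $1$-separated subset of $\Gamma$ has at most $CF$ points. If $\Gamma$ is radial with outer radius $r$, it contains such a subset with at least $cr^{d-1}$ points. Hence, for $t<T$,

$$
\ell\le CF,\qquad\text{and}\qquad\ell\le CF^{1/(d-1)}\ \text{ for radial droplets.} \tag{17}
$$

*Proof of Theorem 2.* By (4), $G\le CF$, so $F\le\mathcal L\le CF$. Proposition 2 and Lemma 4 give

$$
\dot{\mathcal L}\le-c\,\mathcal L/\ell . \tag{18}
$$

By (17), for $t<T$ we have $\dot{\mathcal L}\le-c$ in general, and $\frac{d}{dt}\mathcal L^{1/(d-1)}\le-c$ in the radial case. This proves (a) and (b).

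For (c), we may centre the ball at the origin and take $R$ large. Put $s=2R-|x|$, $U=\bar m(s)$ and $q=c_2/R$, with $c_2>0$ small. We claim that $U+q$ is a stationary supersolution of the first equation in (2), whatever $\lambda$ is.

Convexity of $|x|$ gives $J*U\le\bar J*\bar m(s)$. Choose $s_0$ so large that $\beta\bar A(s_0)<1$. For $|s|\ge s_0$ and small $q$, it follows that $\tanh(\beta J*U+\beta q)\le U+q$.

For $|s|\le s_0$ and $y\in B$, we have $|x-y|\ge|x|-y\cdot x/|x|+c|y_\perp|^2/R$, where $y_\perp$ is the component orthogonal to $x$. Since $\bar m'>0$, this gives $J*U\le\bar J*\bar m(s)-c/R$. The required inequality follows for small $c_2$, and the claim is proved.

Initially $m\le U+q$, because $m_0-\bar m(R)$ is exponentially small. This bound therefore holds at all times, and it confines $\Gamma$ to the ball of radius $3R$. Thus $\ell\le CR$. Since $F(0)\le CR^d$, inequality (18) gives $F(t)\le CR^de^{-ct/R}$. This proves (c). ∎

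*Proof of Theorem 1, apart from the upper bound in (a) for $d=1$.* In (a), the lower bound follows from Lemma 2, applied at each $x_0\in B$ with $L=R-C$. For $d\ge2$, the upper bound follows from Theorem 2(b), since $F(0)\le CR^{d-1}$.

In (b), Proposition 3 gives $T\ge cR/\varepsilon$, which contains both lower bounds. For the upper bound let $d\ge2$. By (4), $P\le C\|w\|_2\sqrt F$, so Lemma 4 gives $F\le C\ell^2\|w\|_2^2$. With (3) and (17), this yields $\frac d{dt}F^{2/(d-1)}\le-c$ for $t<T$. Hence $T\le CR^2$. ∎

### 3.2 Dimension one

It remains to prove $T\le CR$ for the standard droplet $U_R(x)=\bar m(R-|x|)$ when $d=1$ and $b<1/\beta$. The force is now exponentially small, and we show that the intensity becomes exponentially large.

The function $U_R$ is the minimum of two stationary solutions, so $w\le0$ initially. The equation $\partial_tw=\beta A\,J*(\lambda w)-\lambda w$ preserves this sign. Therefore $m$ and $H$ are nonincreasing in time, and

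$$
-m_0\le f\le m\le U_R,\qquad\int_0^\infty\!\!\int\lambda|w|\,dx\,dt\le CR. \tag{19}
$$

*Step 1: $\|w(t)\|_1\ge e^{-CR}$ for $t<T$.* We use the sliding method. Suppose that $\|w\|_1\le\omega$ for a small $\omega>0$, so that $|H-\beta J*f|\le C_0\omega$. Put $q=C_1\omega$, with $C_1$ a large constant. Let $r$ be the least number such that

$$
z=U+q-f\ge0,\qquad U(x)=\bar m(r-x).
$$

By (19), $r\le R$. Since $f\ge0$ somewhere in $[-R,R]$, also $r\ge-R-1$. The function $z$ has positive limits at $\pm\infty$, so it vanishes at some point $x_0$. Moreover,

$$
f\le\tanh(\beta J*U+\beta q+C_0\omega)-c\,J*z .
$$

The first term on the right is at most $U+Cq$ everywhere. It is less than $U+q$ for $|x-r|\ge C$, because $\beta(1-m_0^2)<1$ and $C_1$ is large. Hence $|x_0|\le R+C$ and $z\ge cJ*z-Cq$.

We may take $c\le1/2$. Iterating $n$ times gives $c^n(J^{*n}*z)(x_0)\le Cq$. But $z\ge m_0$ on $(-\infty,-R-C]$, and $J^{*n}$ gives mass at least $c^n$ to $[n/2,\infty)$. Taking $n$ to be a large multiple of $R$ yields $\omega\ge e^{-CR}$.

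*Step 2: the intensity grows at a nearly stationary wall.* Let $\underline\lambda(x,t)=\inf_{[x-1,x+1]}\lambda(\cdot,t)$. We claim that there are constants $\tau\ge2$ and $\eta>0$ with the following property. If $H(\cdot,t)$ has a zero in $I=[x_0-1,x_0+1]$ and $\|m(t+\tau)-m(t)\|_1\le\eta$, then

$$
\underline\lambda(x_0,t+\tau)\ge2\,\underline\lambda(x_0,t). \tag{20}
$$

By monotonicity, $m$ varies by at most $\eta$ in $L^1$ on $[t,t+\tau]$, and $\int_t^{t+\tau}\|w\|_1\le\eta/\lambda_0$. Since $w$ is a Lipschitz function of $m$ in $L^1$, we get $\|w\|_1\le C\eta$ throughout this interval. In particular $E\le C\sqrt\eta$.

Let $\mathcal Au=J*(A(t)u)$. On the same interval, the operator $u\mapsto J*(au)$ differs from $\mathcal A$ by at most $C\eta$ in operator norm on bounded functions. The operator $\mathcal A$ is self-adjoint in $L^2(A(t)\,dx)$.

Choose $\kappa>0$ with $e^{-\kappa}\gamma>\gamma'$, and set $g=\psi(t)\,e^{-\kappa|x-x_0|}$. Then $\|g\|_2\ge c$, because $\psi\ge\delta$ near the zero of $H$. By Lemma 1, the Rayleigh quotient of $g$ for $\mathcal A$ is at least $e^{-\kappa}\gamma-C\sqrt\eta$. For small $\eta$, it remains at least $\gamma'$ after we truncate $g$ to $[x_0-L,x_0+L]$, with $L$ a large constant.

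The spectral theorem and Jensen's inequality give $\langle g,e^{u\mathcal A}g\rangle\ge ce^{\gamma'u}$ for $u\ge0$. The operator $e^{\mathcal A}$ dominates an integral operator with kernel at least $c$ on $[x_0-L,x_0+L]^2$. Thus, on $I$,

$$
e^{\tau(\mathcal A-b)}1_I\ge ce^{-b\tau}\langle g,e^{(\tau-2)\mathcal A}g\rangle\ge ce^{(\gamma'-b)\tau}.
$$

Choose $\tau$ so that the right side exceeds $3$. Then choose $\eta$ so small that replacing $A(t)$ by $a$ changes the left side by less than $1$. Comparison in (2) proves (20).

*Step 3: following the wall.* The inequality $\partial_t\lambda\ge cJ*\lambda-b\lambda$ always gives

$$
\underline\lambda(x',t+\tau)\ge c\,\underline\lambda(x,t)\qquad\text{for }|x-x'|\le1. \tag{21}
$$

For $t<T$, let $Y(t)\in[-R,R]$ be the largest zero of $H$. It is nonincreasing. Put $x_0=R$. Let $x_{j+1}=x_j$ if $x_j\le Y(j\tau)+1$, and $x_{j+1}=x_j-1$ otherwise. Then $x_j\ge Y(j\tau)$, so this sequence moves at most $2R$ times.

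By (19), there are at most $CR$ intervals $[j\tau,(j+1)\tau]$ on which $m$ varies by more than $\eta$ in $L^1$. Use (21) at the steps of these two kinds, and (20) at all other steps. This gives

$$
\underline\lambda(x_n,n\tau)\ge2^ne^{-CR}\qquad\text{for }n\tau<T .
$$

Fix a large $K$. After $\lceil(K+1)R\rceil$ further uses of (21), we have $\lambda\ge2^ne^{-C_KR}$ on $[-KR,KR]$ throughout a unit time interval. Choose $n=O_K(R)$ so that this is at least $e^{KR}$. By (19), at some time in that interval,

$$
\|w\|_1\le CRe^{-KR}+\int_{|x|>KR}(U_R+m_0)\le CRe^{-KR}+Ce^{-c(K-1)R}.
$$

For large $K$, Step 1 shows that this time is not less than $T$. Hence $T\le CR$, which completes the proof of Theorem 1. ∎

## 4 Transition between equilibria

For $h>0$ the equilibrium $m_-$ is metastable, and a front converts it into $m_+$. We measure the position of a front by the net length on which the strategy $+1$ prevails:

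$$
X(t)=\int\big(1_{\{m(x,t)>0\}}-1_{\{x<0\}}\big)\,dx .
$$

**Theorem 3.** *Let $0<h\le h_0$. The constants below depend neither on $h$ nor on the initial front.*

*(a) If $1-m_0^2<b<1/\beta$, every front satisfies*
$$c\le\liminf_{t\to\infty}\frac{X(t)}t\le\limsup_{t\to\infty}\frac{X(t)}t\le C .$$

*(b) If $b>1/\beta$, and also in the Poisson game, the standard front satisfies*
$$ch\le\liminf_{t\to\infty}\frac{X(t)}t\le\limsup_{t\to\infty}\frac{X(t)}t\le Ch .$$

*Proof.* Let $\Delta=W(m_-)-W(m_+)$. It vanishes at $h=0$ and has derivative $m_+-m_-$ in $h$, so $0<\Delta\le2h$.

For small $h$ we have $W(s)\ge W(m_-)-\Delta1_{\{s>0\}}$ on $[m_-,m_+]$. Therefore

$$
F\ge-\Delta X. \tag{22}
$$

We next compute the total force. With $H_\pm=\beta m_\pm+h$,

$$
\int f\,\partial_xH=\log\cosh H_--\log\cosh H_+ .
$$

Since $J'$ is odd, the integral $\int m\,\partial_xH=\beta\int m\,J'*m$ is unchanged by bounded integrable perturbations of $m$. Evaluating it at $m_{\rm ref}$ gives $\frac\beta2(m_-^2-m_+^2)$. Also $W(m_\pm)=\frac\beta2m_\pm^2-\log\cosh H_\pm$. Hence every front satisfies

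$$
\int w\,\partial_xH=-\Delta,\qquad\text{and so}\qquad P\ge\Delta .
$$

(a) Proposition 2 and (22) give

$$
-\Delta X(t)\le\mathcal L(t)\le\mathcal L(0)-c\Delta t .
$$

Thus $X(t)\ge ct-\mathcal L(0)/\Delta$, which proves the lower bound.

The initial front tends to $m_-$ at $+\infty$. By Lemma 2, $m(x,t)<0$ for $x\ge V_0t+L$, where $L$ depends only on the initial front and the parameters. This proves the upper bound.

(b) Proposition 3 gives $X(t)\le r(t)+1\le Cht+1$.

For the lower bound, let $z=m-U_{r(t)}$, which is $O(h)$ uniformly. With $\bar A$ and $\bar m'$ evaluated at $s=r(t)-x$,

$$
w=\bar A\,(\beta J*z+h)-z+O(h^2).
$$

Multiply by $\bar m'/\bar A$ and integrate. The terms linear in $z$ cancel by (5), leaving $\int w\,\bar m'/\bar A=2m_0h+O(h^2)$. Hence $\|w\|_2\ge ch$, and (3) gives $\dot F\le-ch^2$. The lower bound follows from (22) and $\Delta\le2h$. ∎

## 5 Conclusion

In the limit of many neighbours, the spatial self-excited Ising game has a dynamical threshold at $b=1/\beta$, or $\mu/b=2\beta$ in the original units. Its position depends neither on the dimension nor on the shape of the kernel within the class considered. For $b>1/\beta$ the standard droplet and front remain slow, as in the Poisson game. For $1-m_0^2<b<1/\beta$ they move at an average speed of order one, however weak the force. On the line, this shortens the lifetime of a minority region from at least exponential to linear in its length.

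Several questions are not settled here. We have not treated the critical value $b=1/\beta$, and we have not shown that the front speed has a limit as $h\to0$. We do not know whether the logarithm in Theorem 2(c) is needed. Finally, the limit $N\to\infty$ is taken first, and the intensity is uncapped, as in [7]. The theorems do not describe the effect of a cap, or of wall fluctuations when $R\to\infty$ or $h\to0$ at a fixed number of neighbours.
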